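\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prp}{Proposition}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\Thh}{\widehat\Theta}
\newcommand{\Sih}{\widehat\Sigma}
\newcommand{\Rc}{\mathcal R}
\newcommand{\op}{\mathrm{op}}

\begin{document}
\title{Ridge-type Shrinkage and the Exact Minimax Risk for a Low-rank Normal Mean Matrix with Unknown High-dimensional Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $p\times n$ normal mean matrix of rank at most $r$ is to be estimated under the invariant quadratic loss. The covariance matrix is completely unknown, and its estimate has only $m\le p$ degrees of freedom.
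For $m+r<p<m+n$ and $n\ne p$, we prove that a ridge-type linear shrinkage estimator, with an explicit weight and ridge constant, is exactly minimax in finite samples among all estimators that are equivariant under linear transformations of the variables.
We then determine the minimax risk over all estimators, including its constant, when $n$, $p$ and $m$ are comparable and $r=o(p)$.
It is given by the root of one scalar equation, it is strictly smaller than the equivariant minimax risk, and it is attained by adding a second ridge step based on a triangular decomposition of the data.
\end{abstract}

\section{Introduction}

Shrinkage estimators of a normal mean matrix, beginning with that of Efron and Morris (1972), are most useful when the mean has low rank.
In high dimension they involve the inverse of an ill-conditioned or singular matrix, and one has to decide what to put in its place.
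Ch\'etelat and Wells (2012) and Tsukuma and Kubokawa (2015) used the Moore--Penrose inverse and showed that the usual estimator can be dominated even when the sample covariance matrix is singular.
Yuasa and Kubokawa (2020) proposed a ridge inverse instead and proved dominance results for a known covariance matrix.
They closed with two problems: how the ridge constant should be chosen, and what happens when the covariance matrix is estimated.
Dominance results do not say whether the ridge form is the right one, or how much improvement is possible.
We show that, for low-rank means, the two problems have a common exact answer when the covariance estimate is singular.

\medskip
Let $X=(x_1,\ldots,x_n)$ and $S$ be observed, where
\begin{equation}\label{model}
x_i\sim\mathcal N_p(\theta_i,\Sigma)\quad(i=1,\ldots,n),\qquad S\sim\mathcal W_p(m,\Sigma),
\end{equation}
all independently. This is the canonical form of a regression with $p$ responses, $n$ regressors and $\nu=n+m$ observations.
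An estimator $\Thh(X,S)$ of $\Theta=(\theta_1,\ldots,\theta_n)$ has the risk
$$
R(\Thh;\Theta,\Sigma)=E\tr\{(\Thh-\Theta)^\top\Sigma^{-1}(\Thh-\Theta)\},
$$
which equals $np$ for $\Thh=X$. For $1\le r<\min(n,p)$, put
$$
\Omega_r=\{(\Theta,\Sigma):\rank\Theta\le r,\ \Sigma\succ0\},\qquad
\Rc_r=\inf_{\Thh}\sup_{\Omega_r}R(\Thh;\Theta,\Sigma).
$$
We call $\Thh$ {\it equivariant} if $\Thh(BX,BSB^\top)=B\Thh(X,S)$ for all nonsingular $B$, and write $\Rc_r^E$ for the minimax risk over equivariant estimators.
Minimaxity in this paper always refers to $\Omega_r$.

\medskip
The single shrinkage estimator of Yuasa and Kubokawa (2020), with the origin as its target, is $X-a(XX^\top\Sigma^{-1}+\alpha I)^{-1}X$.
After substituting $\Sih=S/m$, it can be written as
\begin{equation}\label{ridge}
X-a\Sih(XX^\top+\alpha\Sih)^{-1}X.
\end{equation}
This is defined and equivariant whenever $p\le\nu$, even if both $S$ and $XX^\top$ are singular.

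\medskip
Our first main result is a finite-sample one. For $m+r<p<m+n$, the estimator (\ref{ridge}) with
\begin{equation}\label{opt}
\alpha=\frac{m(n+m)}{r},\qquad a=\alpha-m
\end{equation}
has maximum risk exactly $\Rc_r^E$. When $n=p$ we prove this up to an additive $1/4$.
Thus no nonlinear shrinkage of the generalized singular values, and no equivariant data-dependent tuning, improves on this fixed ridge estimator in the worst case.

\medskip
Our second main result concerns all estimators. If $n$, $p$ and $m$ are comparable, $m\le p$ and $r/p\to0$, then
\begin{equation}\label{main}
\Rc_r=(1+o(1))\,m\lambda,\qquad\text{where}\quad
\frac\lambda2\log\frac{\nu+p+\lambda}{|\nu-p|+\lambda}=\min(n,p-m)+\frac{rn}{\lambda}.
\end{equation}
The formula holds up to and including $m=p$, where it gives $\Rc_r\sim p\sqrt{2rn/\log(1+2p/n)}$.
An explicit double shrinkage estimator attains it, and no equivariant estimator does.

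\medskip
The model goes back to Anderson (1951).
For white noise the minimax risk has order $r(n+p)$; see Giraud (2011).
In that setting Donoho and Gavish (2014) found the exact worst-case risk of singular value thresholding, which occurs at infinitely strong signals, and Gavish and Donoho (2017) found the optimal shrinker for fixed rank.
Gavish, Leeb and Romanov (2022) found the optimal shrinker after whitening by an estimated covariance matrix. They assume $m>p$, fixed rank and a well-conditioned $\Sigma$, and use the Frobenius loss.
For $m\ge p$, the family (\ref{ridge}) with $a=\alpha-m$ was obtained by Yuasa and Kubokawa (2021) as a family of generalized Bayes estimators, extending Maruyama and Strawderman (2005).
So the form of the estimator is known. What is new here is its exact optimality in the singular case, with the constants (\ref{opt}), and the evaluation (\ref{main}).

\medskip
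Section \ref{sec:ridge} treats the ridge-type estimator and the moment inequality behind its optimality.
Section \ref{sec:lower} gives finite-sample lower bounds.
Section \ref{sec:asym} introduces the double shrinkage estimator and states (\ref{main}) precisely, and Section \ref{sec:num} evaluates the constants.
The longer proofs are in the Appendix.

\section{Optimal Weights in Ridge-type Estimators and Their Exact Minimaxity}
\label{sec:ridge}

\subsection{Ridge-type shrinkage with a singular covariance estimate}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|\cdot\|_\op$ and $\|\cdot\|_*$ for the operator and nuclear norms. Put
$$
q=p-r,\qquad n_0=n-r,\qquad \nu_0=\nu-r.
$$
Let $S=YY^\top$, where the $m$ columns of $Y$ are independent $\mathcal N_p(0,\Sigma)$ vectors. Let $D=(X,Y)$ and $T=DD^\top$, and let $P$ be the orthogonal projection onto the row space of $D$.

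Square matrices of order $\nu$ or $\nu_0$ are always partitioned so that the block with index $22$ is $m\times m$. Put $C=P_{22}$.
For a matrix $\Gamma$ with $m$ rows and for $A\succ0$, define
\begin{equation}\label{schur}
K(\Gamma)=\begin{pmatrix}I\\-\Gamma\end{pmatrix},\qquad
s(A)=\min_\Gamma\tr\{K(\Gamma)^\top AK(\Gamma)\}=\tr(A_{11}-A_{12}A_{22}^{-1}A_{21}).
\end{equation}
The minimum is attained at $\Gamma=A_{22}^{-1}A_{21}$.

For $b>0$, consider
\begin{equation}\label{Gb}
\Thh_b=X-Y\Gamma_b,\qquad \Gamma_b=(C+bI)^{-1}P_{21}.
\end{equation}
If $p\le\nu$, then $P=D^\top T^{-1}D$ and $\Thh_b=X-S(S+bT)^{-1}X$. This is (\ref{ridge}) with $a=m/b$ and $\alpha=a+m$, and (\ref{opt}) corresponds to $b=r/\nu_0$.
If $p\ge\nu$, then $P=I$ and $\Thh_b=X$.

\subsection{Risk bound and minimaxity in the equivariant class}

For positive weights $w=(w_1,\ldots,w_{\nu_0})$ and a Haar-distributed orthogonal matrix $O$, define
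\begin{equation}\label{V}
V(w)=rp+E\,s\big(O\diag(w)O^\top\big).
\end{equation}
When $p<\nu$, let $w_j^E=\nu$ for $j\le q$ and $w^E_j=r$ for $j>q$. The matrix in (\ref{V}) is then $\nu_0P_0+rI$, where $P_0$ is a uniformly distributed projection of rank $q$ in $\mathbb R^{\nu_0}$. Hence
$$
V(w^E)=np-E\sum_{i=1}^m\frac{\nu_0^2c_i(1-c_i)}{\nu_0c_i+r},
$$
where $c_1,\ldots,c_m$ are the eigenvalues of the matrix beta variable $P_{0,22}$.

\begin{thm}\label{thm:exact}
Let $m+r<p<m+n$ and $b=r/(n+m-r)$. If $n\ne p$, then
$$
\sup_{\Omega_r}R(\Thh_b;\Theta,\Sigma)=\Rc_r^E=V(w^E).
$$
If $n=p$, then $V(w^E)\le\Rc_r^E\le\sup_{\Omega_r}R(\Thh_b;\Theta,\Sigma)\le V(w^E)+1/4$.
\end{thm}

The main difficulty is to show that no signal of finite strength is harder than an infinitely strong one.
The rank restriction enters through the following lemma. For a continuous function $\phi$ on $[0,1]$, put
$$
\Lambda(\phi)=E\langle Y\phi(C)P_{21},\Theta\rangle .
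$$

\begin{lem}\label{lem:key}
Let $\Sigma=I$, $\rank\Theta\le r$ and $m+r<p<\nu$. Then
\begin{align}
E\tr\{\phi(C)Y^\top Y\}&=\nu E\tr\{\phi(C)C\}+\Lambda(\phi),\label{id}\\
\Lambda(\phi)&\le rE\tr\{\phi(C)(I-C)\}\qquad\text{if }\phi\ge0.\label{ineq}
\end{align}
\end{lem}

Inequality (\ref{ineq}) expresses a monotone likelihood ratio property: the density of $C$ relative to its law under $\Theta=0$, multiplied by $(\det C)^{r/2}$, is nondecreasing in $C$. This is where $p>m+r$ is used.
The lemma leads to a risk bound for every $b$.

\begin{prp}\label{prp:risk}
Let $m+r<p<\nu$ and $b>0$, and put $\bar K_0=K\big((P_{0,22}+bI)^{-1}P_{0,21}\big)$. On $\Omega_r$,
$$
R(\Thh_b;\Theta,\Sigma)\le rp+E\tr\{\bar K_0^\top(\nu_0P_0+rI)\bar K_0\}+r\Big|\nu_0-\frac rb\Big|+\frac14 1_{\{n=p\}}.
$$
\end{prp}

For $b=r/\nu_0$, the matrix $\bar K_0$ attains $s(\nu_0P_0+rI)$, which gives the upper bound in Theorem \ref{thm:exact}. The lower bound is part (ii) of the next theorem.

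\section{Lower Bounds with and without Equivariance}
\label{sec:lower}

For $j=1,\ldots,\nu_0$, define
$$
w_j^T=\nu+q+1-2j\quad(j\le q),\qquad w_j^T=r\quad(j>q).
$$

\begin{thm}\label{thm:lower}
For all $m\ge1$ and $1\le r<\min(n,p)$, the following hold.

{\rm(i)} $\Rc_r\ge V(w^T)$.

{\rm(ii)} $\Rc_r^E\ge V(w^E)$ if $p<\nu$, and $\Rc_r^E=np$ if $p\ge\nu$.
\end{thm}

The proof passes to the tangent space of the rank-$r$ matrices at a strong signal. For (i) it then uses the Hunt--Stein argument for a triangular group, as in Kiefer (1957) and James and Stein (1961).
Comparing the two bounds limits what can be gained by giving up equivariance, whatever the rank.

\begin{cor}\label{cor:factor}
Let $m+r<p<\nu$ and $\rho=q/\nu$. Then
$$
\frac{\rho}{\artanh\rho}\,V(w^E)\le\Rc_r\le V(w^E)+\frac14 1_{\{n=p\}}.
$$
\end{cor}

{\it Proof}.\ \
Let $A=O\diag(w^T)O^\top$, let $P_0$ project onto the first $q$ columns of $O$, and let $\bar w$ be the harmonic mean of $w_1^T,\ldots,w_q^T$.
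Then $E[A^{-1}\mid P_0]=P_0/\bar w+(I-P_0)/r$.
Since $s(A)=\tr[\{(A^{-1})_{11}\}^{-1}]$ is convex in $A^{-1}$,
\begin{equation}\label{jensen}
E\,s(A)\ge E\,s\big(\bar wP_0+r(I-P_0)\big).
\end{equation}
The function $s$ is monotone and homogeneous, and $\bar w\le\nu$. So the right side is at least $(\bar w/\nu)E\,s(\nu_0P_0+rI)$.
By convexity of $1/t$, we have $q/\bar w\le\frac12\int_{\nu-q}^{\nu+q}dt/t=\artanh\rho$.
The upper bound is Theorem \ref{thm:exact}.
\hfill$\Box$

\medskip
For example, if $\nu\ge2q$ and $n\neq p$, the maximum risk of the ridge-type estimator exceeds $\Rc_r$ by less than 10 percent.
If $p/n\to0$, it is asymptotically minimax among all estimators, uniformly over $r<p-m$.

\section{Double Shrinkage and the Minimax Risk in High Dimension}
\label{sec:asym}

We now close the gap in Corollary \ref{cor:factor} for low ranks. Let $p\to\infty$ under the following conditions.

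\smallskip
(A1) The ratios $n/p$ and $m/p$ are bounded away from zero and infinity, and $m\le p$.

\smallskip
(A2) $r\ge1$ and $r/p\to0$.

\smallskip
Apply the Gram--Schmidt procedure to the rows of $D$, in their given order, to obtain $e_1,\ldots,e_{\min(p,\nu)}\in\mathbb R^\nu$. Put
\begin{equation}\label{M}
M=\sum_j(p+\nu+1-2j)e_je_j^\top.
\end{equation}
For $p\le\nu$, this is $D^\top\Sih_{JS}^{-1}D$, where $\Sih_{JS}$ is the triangular covariance estimator of James and Stein (1961) computed from $T$. Let
$$
\mu=\frac{2p}{\log(1+2p/n)},\qquad b=\frac r\mu,\qquad \varepsilon=\Big(\frac rp\Big)^{1/8}.
$$
For $m+r<p$, the {\it double shrinkage estimator} is
\begin{equation}\label{double}
\Thh^D=X-Y\Gamma^D,\qquad \Gamma^D=(M_{22}+\varepsilon pI)^{-1}(M_{21}+\varepsilon p\,\Gamma_b).
\end{equation}
Thus $\Gamma^D$ minimizes $\tr\{K(\Gamma)^\top MK(\Gamma)\}+\varepsilon p\|\Gamma-\Gamma_b\|^2$.
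The estimator is unchanged when $Y$ is multiplied on the right by an orthogonal matrix, so it is a function of $(X,S)$.
If $p-r\le m\le p$, we apply (\ref{double}) to the first $p-r-1$ columns of $Y$ and take the conditional expectation given the sufficient statistic $(X,S)$.

Put $\delta=p-m$ and
$$
\chi(z)=\tfrac12\Big\{z\delta+\sqrt{z^2\delta^2+4zrnp}\Big\}.
$$
The equation in (\ref{main}) has a unique root $\lambda>0$. Indeed, its left side increases from $0$ to $\min(p,\nu)$, and its right side decreases from $\infty$ to $\min(p,\nu)-m$.

\begin{thm}\label{thm:asym}
Under {\rm(A1)} and {\rm(A2)},
$$
\Rc_r\sim\sup_{\Omega_r}R(\Thh^D;\Theta,\Sigma)\sim m\lambda,\qquad
\Rc_r^E\sim\min\{np,\chi(\nu)\}.
$$
If $m/p\to1$, then $m\lambda\sim\chi(\mu)$.
\end{thm}

\begin{cor}\label{cor:strict}
Under {\rm(A1)} and {\rm(A2)}, $\limsup\Rc_r/\Rc_r^E<1$.
\end{cor}

{\it Proof}.\ \
Pass to a subsequence along which $n/p$ and $m/p$ converge.
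Suppose first that $\lim m/p<1$, so that the term $rn/\lambda$ in (\ref{main}) is negligible.
With $k=\min(p,\nu)$, the left side of the equation is $\int_0^k\lambda(\lambda+p+\nu-2t)^{-1}dt$.
By Jensen's inequality it exceeds $k\lambda/\{\lambda+\max(p,\nu)\}$, and the inequality stays strict in the limit.
Equating the latter expression to $k-m$ gives $m\lambda=\min(np,\nu\delta)$, which is asymptotic to $\Rc_r^E$.

If $m/p\to1$, then $\lim\mu/\nu<1$, because $\mu$ is the logarithmic mean of $n$ and $n+2p$. It remains to note that $\chi(\mu)/\chi(\nu)\le\sqrt{\mu/\nu}$ for $\mu\le\nu$.
\hfill$\Box$

\section{Numerical Values}
\label{sec:num}

Table \ref{tab} evaluates the limits in Theorem \ref{thm:asym}; the entries are not simulation results.
On this scale the risk of $X$ is one, and the minimax risk with known $\Sigma$ tends to zero.
The entries therefore measure the cost of not knowing $\Sigma$.
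At $(n/p,m/p)=(0.25,0.75)$, no equivariant estimator has a smaller maximum risk than $X$, whereas $\Thh^D$ removes 36 percent of it in the limit.

\begin{table}[h]
\centering
\caption{Limiting minimax risks divided by $np$, for $r=o(p)$.}\label{tab}
\medskip
\begin{tabular}{c|cccccc}
\hline
$n/p$&1&1&1&0.25&0.25&0.25\\
$m/p$&0.5&0.75&0.9&0.5&0.75&0.9\\
\hline
Equivariant estimators&0.750&0.438&0.190&1&1&0.460\\
All estimators&0.690&0.399&0.173&0.857&0.642&0.322\\
\hline
\end{tabular}
\end{table}

For $n=m=p$, the two minimax risks are asymptotic to $\sqrt{2}\,r^{1/2}p^{3/2}$ and $\sqrt{2/\log3}\;r^{1/2}p^{3/2}$, respectively.

\section{Concluding Remarks}

When the covariance estimate is singular, ridge-type shrinkage solves an exact minimax problem, and the best ridge constant depends only on the sample sizes and the rank bound.
For $r=o(p)$, one further ridge step reaches the minimax risk over all estimators.

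\medskip
Some questions remain.
When $r$ is proportional to $p$ and $n$, Theorem \ref{thm:exact} still applies, but $\Rc_r$ is determined only up to the factor in Corollary \ref{cor:factor}.
For $m>p$ we have proved only the lower bounds, and we do not claim that they are sharp.
We also do not know whether the term $1/4$ for $n=p$ can be removed.
Finally, our estimators use the rank bound $r$, and they are not claimed to dominate $X$ outside $\Omega_r$.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:key}}

All the expectations in the lemma are unchanged when $\Theta$ is replaced by $\Theta O$ with $O$ orthogonal. We may therefore average over a Haar-distributed $O$.
The data then have the density
$$
\ell(X)=\int\exp\{\langle\Theta O,X\rangle-\|\Theta\|^2/2\}\,dO
$$
relative to the law with $\Theta=0$, whose expectation we denote by $E_0$. With $\Gamma=\phi(C)P_{21}$, we have $\Lambda(\phi)=E_0\langle Y\Gamma,\nabla\ell(X)\rangle$.

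Under $E_0$ we can write $D=WF$ with $W$ and $F$ independent. Here $F=(F_1,F_2)$ is a uniformly distributed $p\times\nu$ matrix with orthonormal rows, and $W$ has density proportional to $|\det W|^\nu e^{-\|W\|^2/2}$ with respect to Haar measure on $GL_p$.
Then $C=F_2^\top F_2$ and $P_{21}=F_2^\top F_1$.
Both $\ell$ and $\nabla\ell$ grow at most exponentially, which justifies the differentiations under the integral sign below.

\medskip
{\it Proof of (\ref{id})}.\ \
Fix $F$ and let $B=F_2\phi(C)F_2^\top$.
The Haar integral of $\ell(WF_1)|\det W|^\nu e^{-\|W\|^2/2}$ is unchanged by the substitution $W\mapsto We^{tB}$. Differentiating at $t=0$ and averaging over $F$ gives
$$
E_0\big[\ell(X)\{\nu\tr B-\tr(W^\top WB)\}+\langle\nabla\ell(X),WBF_1\rangle\big]=0.
$$
This is (\ref{id}), since $\tr B=\tr\{\phi(C)C\}$, $\tr(W^\top WB)=\tr\{\phi(C)Y^\top Y\}$ and $WBF_1=Y\Gamma$.

\medskip
{\it Proof of (\ref{ineq})}.\ \
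Let $f(F)=E_0[\ell(WF_1)\mid F]$. Let $U$ be a $p\times r$ matrix with orthonormal columns whose range contains that of $\Theta$. Then $\ell(X)$ is a nonnegative function of $U^\top XX^\top U$.

The law of $W$ is invariant under right multiplication by orthogonal matrices. Hence $W^\top U=\tilde UG^{1/2}$, where $G=U^\top WW^\top U$ and $\tilde U$ is a uniform $p\times r$ frame independent of $G$. It follows that
$$
U^\top XX^\top U=G^{1/2}(I-\tilde U^\top F_2F_2^\top\tilde U)G^{1/2}.
$$
Integrating out $G$, we obtain $f(F)=E\,\Psi(U_1^\top CU_1)$ for a fixed function $\Psi\ge0$, where $U_1$ is an $m\times r$ corner of a Haar orthogonal matrix of order $p$.

For $p\ge m+r$, this corner has density proportional to $\det(I-U_1^\top U_1)^{(p-m-r-1)/2}$ on $\{U_1^\top U_1\prec I\}$; see Eaton (1989, Chapter 7).
Almost surely $0\prec C\preceq I$. Substituting $A=C^{1/2}U_1$ gives $f(F)=(\det C)^{-r/2}g(C)$, where
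$$
g(C)=\mathrm{const}\int_{A^\top C^{-1}A\prec I}\Psi(A^\top A)\det(I-A^\top C^{-1}A)^{(p-m-r-1)/2}\,dA .
$$
The exponent is nonnegative. Thus both the domain and the integrand increase with $C$ in the positive semidefinite order. As $g$ is orthogonally invariant, it is a nondecreasing function of the ordered eigenvalues of $C$.

By continuity we may assume $\phi>0$. For fixed $F$, put
$$
F(t)=F\exp\left\{t\begin{pmatrix}0&-\Gamma^\top\\ \Gamma&0\end{pmatrix}\right\},\qquad C(t)=F_2(t)^\top F_2(t).
$$
Then $F_1'(0)=F_2\Gamma$, so that $\Lambda(\phi)=E_0\big[\frac d{dt}f(F(t))|_{t=0}\big]$.
Since $P_{21}P_{12}=C(I-C)$, we also have $C'(0)=-2\phi(C)C(I-C)$.
For small $t>0$, the eigenvalues of $C$ in $(0,1)$ therefore decrease, and those equal to one cannot increase. Hence $g(C(t))\le g(C)$, and
$$
\frac d{dt}\log f(F(t))\Big|_{t=0}\le-\frac r2\tr\{C^{-1}C'(0)\}=r\tr\{\phi(C)(I-C)\}.
$$
Multiplying by $f(F)$ and applying $E_0$ proves (\ref{ineq}).
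\hfill$\Box$

\subsection{A coupling and the proof of Proposition \ref{prp:risk}}
\label{app:coupling}

The estimators (\ref{Gb}) and (\ref{double}) are equivariant under lower triangular transformations of the rows of $D$ and orthogonal transformations of the columns of $X$.
In bounding their risks we may thus assume that $\Sigma=I$ and that the last $n_0$ columns of $\Theta$ vanish. Put $Z=X-\Theta$.

Choose orthonormal vectors $Q_1,\ldots,Q_q\in\mathbb R^p$, as functions of the first $r$ columns of $X$, so that $Q_j$ is orthogonal to those columns and is supported on the first $j+r$ coordinates. This can be done recursively, because $Q_j$ has to satisfy only $j+r-1$ linear constraints.
With $Q=(Q_1,\ldots,Q_q)$,
\begin{equation}\label{couple}
Q^\top D=(0,D_0),\qquad D_0=(X_0,Y_0),
\end{equation}
where $D_0$ is a $q\times\nu_0$ matrix of independent standard normal variables.
Comparisons of this type are familiar from tests of dimensionality; see Schott (1984).

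A subscript $0$ denotes a quantity computed from $D_0$, padded with zeros when it is compared with the corresponding quantity for $D$.
Let $P^{(j)}$ project onto the span of the first $j$ rows of $D$. By (\ref{couple}), almost surely,
\begin{equation}\label{nest}
P^{(j+r)}-P_0^{(j)}\ \text{ is a projection of rank }r\qquad(j=1,\ldots,q).
\end{equation}
This remains true when $X$ and $X_0$ are multiplied by the same positive number.

\medskip
{\it Proof of Proposition \ref{prp:risk}}.\ \
Write $\Gamma=\Gamma_b$. The risk is
\begin{equation}\label{split}
R=np-E\langle Z,Y\Gamma\rangle-E\langle Y\Gamma,Z-Y\Gamma\rangle.
\end{equation}
We bound the last term by Lemma \ref{lem:key}. From $PD^\top=D^\top$ we get $P_{21}X^\top=(I-C)Y^\top$. Together with $P_{21}P_{12}=C(I-C)$, this gives
$$
\langle Y\Gamma,X-Y\Gamma\rangle=\tr\{\phi_1(C)Y^\top Y\},\qquad \phi_1(c)=\frac{b(1-c)}{(c+b)^2}.
$$
Let $\phi_2(c)=(c+b)^{-1}-\phi_1(c)=(1+b)c/(c+b)^2\ge0$. By (\ref{id}) and (\ref{ineq}),
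\begin{align}
E\langle Y\Gamma,Z-Y\Gamma\rangle
&=\nu E\tr\{\phi_1(C)C\}-\Lambda(\phi_2)\nonumber\\
&\ge\{\nu b-r(1+b)\}E\tr\{C(I-C)(C+bI)^{-2}\}=(\nu_0b-r)E\|\Gamma\|^2.\label{self}
\end{align}

For the middle term of (\ref{split}), put $\beta=b/(1+b)$ and $G=(S+\beta XX^\top)^{-1}$, so that $Y\Gamma=SGX/(1+b)$.
Let $u_1\ge\cdots\ge u_m$ be the eigenvalues of $Y^\top GY=(1+b)C(C+bI)^{-1}$, and let $x=\sum u_i$.
Since $\beta XX^\top G=I-SG$,
\begin{align*}
\mathrm{div}_X(SGX)&=n\tr(SG)-\beta\tr(SG)\tr(X^\top GX)-\beta\tr(SGXX^\top G)\\
&=(n-p-1)x+x^2+\sum u_i^2.
\end{align*}
The identity of Stein (1981) applies. Indeed, $\Gamma$ is bounded, and along a coordinate line each of its entries is a rational function of bounded degree, hence smooth and of uniformly bounded variation.
Also $\|\Gamma\|^2=\sum u_i(1-u_i)/\{b(1+b)\}$. Thus (\ref{split}) and (\ref{self}) give $R\le np-(1+b)^{-1}E\,d(u)$, where
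$$
d(u)=(n-p-1)x+x^2+\sum u_i^2+\Big(\nu_0-\frac rb\Big)\sum u_i(1-u_i).
$$

The matrix $Y^\top GY$ is the lower right block of the projection onto the row space of $(\sqrt\beta X,Y)$. By (\ref{nest}), $0\le u_{0,i}\le u_i\le1$ and $x-x_0\le r$.
Moreover $x_0\ge\max(0,p-n)$, because a subspace of dimension $q$ in $\mathbb R^{n_0}\oplus\mathbb R^m$ meets $\mathbb R^m$ in dimension at least $q-n_0=p-n$.
On $x\ge\max(0,p-n)$, the function $(n-p-1)x+x^2$ is nondecreasing if $n\ne p$. If $n=p$, it can decrease by at most $1/4$. Therefore
$$
d(u)\ge d(u_0)-r|\nu_0-r/b|-\tfrac14 1_{\{n=p\}}.
$$

It remains to evaluate $E\,d(u_0)$. Since $n_0-q=n-p$, the same divergence formula holds for $D_0$. Using $E[D_0^\top D_0\mid P_0]=\nu_0P_0$, we get
$$
(1+b)^{-1}E\,d(u_0)=\nu_0E\langle P_{0,21},\Gamma_0\rangle+(\nu_0b-r)E\|\Gamma_0\|^2 .
$$
On the other hand, $(P_{0,22}+bI)\Gamma_0=P_{0,21}$ implies
$$
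\tr\{\bar K_0^\top(\nu_0P_0+rI)\bar K_0\}=\nu_0\tr P_{0,11}+rn_0-\nu_0\langle P_{0,21},\Gamma_0\rangle-(\nu_0b-r)\|\Gamma_0\|^2.
$$
The first two terms on the right have total expectation $n_0p=np-rp$. The proposition follows.
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:lower}}

Let $\psi(X,Y)$ be an estimator with risk at most $c<\infty$ on $\Omega_r$.
In this subsection $X_0$ is the upper right $q\times n_0$ block of $X$. The first $q$ and the last $r$ rows of $Y$ are $Y_0$ and $Y_1$, and $D_0=(X_0,Y_0)$.
Let $\mathcal T$ be the space of $p\times n$ matrices whose upper right block is zero. Let $\Theta_*$ have $I_r$ as its lower left block and zeros elsewhere.

\medskip
{\it Step 1: passage to the tangent space}.\ \
Put $\psi_t(X,Y)=\psi(X+t\Theta_*,Y)-t\Theta_*$. For $\Theta\in\mathcal T$ and large $t$, write
$$
\Theta=\begin{pmatrix}\Theta_1&0\\ \Theta_2&\Theta_3\end{pmatrix},\qquad
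\Theta^{(t)}=\begin{pmatrix}\Theta_1&\Theta_1(tI+\Theta_2)^{-1}\Theta_3\\ \Theta_2&\Theta_3\end{pmatrix}.
$$
Then $t\Theta_*+\Theta^{(t)}$ has rank $r$, so $\psi_t$ has risk at most $c$ at $(\Theta^{(t)},\Sigma)$. Also $\Theta^{(t)}\to\Theta$ as $t\to\infty$.

In particular, $(\psi_t)$ is bounded in the space $L^2$ of the law with parameter $(0,I)$. Let $\psi_\infty$ be a weak limit along a sequence $t\to\infty$.
The normal densities at $(\Theta^{(t)},\Sigma)$ converge uniformly on compact sets. By weak lower semicontinuity on each compact set, $\psi_\infty$ belongs to the set $\mathcal K$ of estimators with risk at most $c$ for all $\Theta\in\mathcal T$ and $\Sigma\succ0$.

The set $\mathcal K$ is convex and bounded in $L^2$, and it is closed by Fatou's lemma. It is therefore weakly compact. On $\mathcal K$, the weak topology is that of integration against continuous functions of compact support.

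\medskip
{\it Step 2: invariance}.\ \
Consider the group of transformations
\begin{equation}\label{group}
(X,Y)\mapsto(BX+\Delta,BY),\qquad \Delta\in\mathcal T,\quad B=\begin{pmatrix}B_0&0\\B_1&I_r\end{pmatrix},\quad B_0\in\mathcal G_0.
\end{equation}
In case (i), $\mathcal G_0$ is the group of lower triangular matrices with positive diagonal. In case (ii), $\mathcal G_0=GL_q$.
These transformations preserve the tangent model and the loss, and they act on $\mathcal K$ by continuous affine maps. We claim that $\mathcal K$ contains a fixed point.

In case (i) the group is solvable. A solvable group of continuous affine maps of a nonempty compact convex set has a fixed point (Day, 1961), which proves the claim.

In case (ii), first replace $\psi$ by $\int\psi(XO,Y)O^\top dO$. This does not increase the maximum risk, and it makes $\psi$ equivariant under rotations of the columns as well.
Since $B\Theta_*=\Theta_*$ for $B$ in (\ref{group}), each $\psi_t$ is equivariant under these $B$, and so is $\psi_\infty$.
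Every $\Delta\in\mathcal T$ has the form $A_1\Theta_*+\Theta_*A_2$ with $A_2$ skew-symmetric. Put $B_t=e^{A_1/t}$, $O_t=e^{A_2/t}$ and $\Delta_t=t(B_t\Theta_*O_t-\Theta_*)$. Then $\Delta_t\to\Delta$, and
$$
\psi_t(B_tXO_t+\Delta_t,B_tY)=B_t\psi_t(X,Y)O_t+\Delta_t .
$$
Integrating against a test function and letting $t\to\infty$ gives $\psi_\infty(X+\Delta,Y)=\psi_\infty(X,Y)+\Delta$ almost everywhere. Thus $\psi_\infty$ is a fixed point.

A fixed point $\psi^*$ has an exactly equivariant version. To obtain it, assign to the data point $z$ the almost everywhere constant value of $\gamma\mapsto\gamma^{-1}\psi^*(\gamma z)$ on the group if such a value exists, and the value $X$ otherwise. By Fubini's theorem this changes $\psi^*$ only on a null set.

\medskip
{\it Step 3: the form of the estimator}.\ \
By translation equivariance, $g=\psi^*-X$ depends only on $(D_0,Y_1)$. It satisfies
$$
g(B_0D_0,Y_1+B_1Y_0)=Bg(D_0,Y_1).
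$$
Let $g_0$ and $g_1$ be its first $q$ and last $r$ rows. Taking $B_0=I$ shows that $B_1g_0=0$ whenever $B_1Y_0=0$. Hence $g_0=-Y_0\Gamma$ with $\Gamma=-Y_0^+g_0$, where $+$ denotes the Moore--Penrose inverse.

Both $\Gamma$ and $g_1+Y_1\Gamma$ are invariant. They are therefore functions of the $\mathcal G_0$-orbit $\mathcal O$ of $D_0$ and of $Y_1(I-\Pi)$, where $\Pi=Y_0^+Y_0$ is determined by $\mathcal O$. Note that $\Gamma=\Pi\Gamma$.

Now take $(\Theta,\Sigma)=(0,I)$. Given $\mathcal O$, the matrices $D_0$, $Y_1\Pi$ and $Y_1(I-\Pi)$ are independent. The entries of $X$ outside $X_0$ are independent of $(D_0,Y_1)$.
The first $r$ columns of $\psi^*$ thus contribute at least $rp$ to the risk.
If $\Gamma'$ consists of the last $n_0$ columns of $\Gamma$, the lower right block contributes at least $rn_0+rE\|\Gamma'\|^2$, and the upper right block contributes $E\|D_0K(\Gamma')\|^2$. Consequently
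\begin{equation}\label{lb}
c\ge rp+E\,s\big(E[D_0^\top D_0\mid\mathcal O]+rI\big).
\end{equation}

\medskip
{\it Step 4: evaluation}.\ \
In case (i), $\mathcal O$ is given by the Gram--Schmidt frame $(e_{0,j})$ of $D_0$, which is uniformly distributed.
Write $D_0=LF$, where $F$ has rows $e_{0,j}^\top$. By the Bartlett decomposition, the lower trapezoidal matrix $L$ is independent of $F$ and has independent entries, with $L_{jj}^2\sim\chi^2_{\nu_0-j+1}$ and $L_{ij}\sim\mathcal N(0,1)$ for $i>j$. Therefore
\begin{equation}\label{M0}
E[D_0^\top D_0\mid\mathcal O]=M_0=\sum_j(q+\nu_0+1-2j)e_{0,j}e_{0,j}^\top .
\end{equation}
The eigenvalues of $M_0+rI$ are $w^T$, and (\ref{lb}) proves (i).

In case (ii) with $q<\nu_0$, the orbit is the row space and the conditional expectation is $\nu_0P_0$. This gives $V(w^E)$.
If $q\ge\nu_0$, there is almost surely a single orbit. Then (\ref{lb}) reads $c\ge rp+n_0p=np$, and $X$ attains this bound.
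\hfill$\Box$

\subsection{Random matrix estimates}

From now on (A1) and (A2) hold, and the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the bounds in (A1).
An event has {\it high probability} if its complement has probability $O(e^{-p^c})$ for some $c>0$.
By passing to subsequences, we assume that $n/p$ and $m/p$ converge. We speak of {\it Case I} if $\lim m/p<1$ and of {\it Case II} if $m/p\to1$.

We use two standard bounds.
First, for $k\ge l$, the singular values of a $k\times l$ standard normal matrix lie between $\sqrt k-\sqrt l-t$ and $\sqrt k+\sqrt l+t$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
Second, for a standard normal vector $g$ and $B\succeq0$,
$$
|g^\top Bg-\tr B|\le2\sqrt{t\|B\|_\op\tr B}+2t\|B\|_\op
$$
with probability at least $1-2e^{-t}$ (Laurent and Massart, 2000).
The proof of the next lemma uses the leave-one-out method, as in Silverstein and Bai (1995).

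\begin{lem}\label{lem:V}
We have $V(w^T)\sim m\lambda\asymp p(\delta+\sqrt{rp})$, and $V(w^E)\sim\chi(\nu)$ if $p<\nu$.
In Case I, $\|(M_{0,22}+rI)^{-1}\|_\op\lesssim1/p$ with high probability. In Case II, $m\lambda\sim\chi(\mu)$.
\end{lem}

{\it Proof}.\ \
Let $w$ be $w^T$ or $w^E$, and let $\lambda_w>0$ solve $\sum_jw_j/(w_j+\lambda_w)=m$. We first evaluate $\lambda_w$.

In Case I, for fixed $t>0$, a Riemann sum gives
$$
\sum_j\frac{w_j^T}{w_j^T+tp}=\min(p,\nu)-\frac{tp}2\log\frac{\nu+p+tp}{|\nu-p|+tp}+o(p).
$$
By monotonicity, $\lambda_{w^T}/p$ and $\lambda/p$ converge to the same positive and finite root. In the same way, $m\lambda_{w^E}\sim\nu\delta\sim\chi(\nu)$.

In Case II, we have $w_j\asymp p$ for $j\le q$, and the equation reads
$$
\sum_{j\le q}\frac{\lambda_w}{w_j+\lambda_w}=\delta-r+\frac{(\nu-p)r}{r+\lambda_w}.
$$
This forces first $\lambda_w=o(p)$ and then $r=o(\lambda_w)$. Hence
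$$
(1+o(1))\,p\lambda_w/z=\delta+(1+o(1))\,rn/\lambda_w,
$$
where $z$ is the harmonic mean of $w_1,\ldots,w_q$. It follows that $m\lambda_w\sim\chi(z)$. Here $z=\nu$ for $w^E$, and $z\sim\mu$ for $w^T$.
The root of (\ref{main}) is also $o(p)$ and satisfies the same relation with $z=\mu$, so $m\lambda\sim\chi(\mu)$.
In all cases $\lambda_w\asymp\delta+\sqrt{rp}$, and therefore $rp=o(m\lambda_w)$.

It remains to show that $E\,s(A)\sim m\lambda_w$ for $A=O\diag(w)O^\top$.
Represent the last $m$ rows of $O$ as $(G^\top G)^{-1/2}G^\top$, where $G$ is a $\nu_0\times m$ standard normal matrix with rows $g_j^\top$. Put
$$
B=\sum_jw_jg_jg_j^\top,\quad B_j=B-w_jg_jg_j^\top,\quad \tau_j=g_j^\top B_j^{-1}g_j,\quad
o_j=w_jg_j^\top B^{-1}g_j=\frac{w_j}{w_j+1/\tau_j}.
$$
Since $s(A)=\tr A-\tr\{A_{22}^{-1}(A^2)_{22}\}$, we have
\begin{equation}\label{loo}
\sum_jo_j=m,\qquad s(A)=\sum_jw_j(1-o_j)=\sum_j\frac{o_j}{\tau_j}.
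\end{equation}

All the weights are at least $r$, so $\|B_j^{-1}\|_\op\lesssim1/(rp)$ for every $j$, with high probability.
Suppose that $\delta\ge\max(4r,p^{3/4})$, and let $k=\lfloor\min(\delta,n)/4\rfloor\asymp\delta$. The first $m+k$ weights are at least $n$, so the singular value bound also gives $\|B_j^{-1}\|_\op\lesssim\delta^{-2}$ with high probability.
Since $A_{22}=(G^\top G)^{-1/2}B(G^\top G)^{-1/2}$, this proves the assertion for Case I.

Combining the two bounds, we have $\lambda_w\max_j\|B_j^{-1}\|_\op\lesssim p^{-1/4}$ with high probability, whatever the value of $\delta$.
Let $\tau=\tr B^{-1}$, and note that $0\le\tr B_j^{-1}-\tau\le\|B_j^{-1}\|_\op$.
The quadratic form bound with $t=p^{1/8}$ gives, with high probability,
$$
\max_j|\lambda_w\tau_j-\lambda_w\tau|\le o(1)\big(1+\sqrt{\lambda_w\tau}\big).
$$
The first identity in (\ref{loo}) implies $\min_j\tau_j\le1/\lambda_w\le\max_j\tau_j$. Hence $\lambda_w\tau_j\to1$ uniformly in $j$ on this event, and the second identity gives $s(A)\sim m\lambda_w$.
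The complementary event is negligible, because $s(A)\le\tr A\lesssim p^2$.
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:asym}}

Discarding at most $r+1$ columns of $Y$ changes $\delta$ by $o(\sqrt{rp})$, and so changes $\chi(\mu)$ and $\chi(\nu)$ by a factor $1+o(1)$. Conditioning on $(X,S)$ does not increase the risk and preserves equivariance. For the upper bounds we may thus assume $m+r<p$.

The statement about $\Rc_r^E$ now follows from Theorems \ref{thm:exact} and \ref{thm:lower} and Lemma \ref{lem:V}.
Write $V=V(w^T)$. By Theorem \ref{thm:lower} and Lemma \ref{lem:V}, it remains to prove that $R(\Thh^D;\Theta,\Sigma)\le(1+o(1))V$ uniformly on $\Omega_r$.

We use the coupling of Section \ref{app:coupling}. Put $N=(Z,Y)$, $\bar K=K(\Gamma_b)$ and $K=K(\Gamma^D)$.
Let $\bar K_0$ and $K_0$ be computed in the same way from $P_0$ and $M_0$, with the same $b$ and $\varepsilon p$.
Since $r/b=\mu\asymp p$, Proposition \ref{prp:risk} gives
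\begin{equation}\label{Rbar}
\bar R:=E\|N\bar K\|^2\le E\big[\|D_0\bar K_0\|^2+r\|\bar K_0\|^2\big]+O(rp).
\end{equation}
This also holds for $p\ge\nu$, where $\Gamma_b=0$.

\medskip
{\it Step 1: removing the signal}.\ \
Put $H=P\bar K$. From $H^\top H+b\Gamma_b^\top\Gamma_b=P_{11}-P_{12}\Gamma_b\preceq I$ we get $\|H\|_\op\le1$.
Let $J$ be the $\nu\times m$ matrix that embeds the last $m$ coordinates. Since $M=MP$,
$$
K=\bar K-J\Delta,\qquad \Delta=(M_{22}+\varepsilon pI)^{-1}J^\top MH,\qquad\|\Delta\|_\op\lesssim1/\varepsilon.
$$
The difference of the losses is
\begin{equation}\label{diff}
\|NK\|^2-\|N\bar K\|^2=\Phi-2\langle N(I-P)\bar K,Y\Delta\rangle,
\end{equation}
where $\Phi=\tr\{\Delta^\top J^\top N^\top N(J\Delta-2H)\}$.
The corresponding quantity for $D_0$ is $\Phi_0=\|D_0K_0\|^2-\|D_0\bar K_0\|^2$, because $D_0(I-P_0)=0$.

We compare the factors of $\Phi$ and $\Phi_0$.
By (\ref{couple}), $N^\top N-D_0^\top D_0$ has rank at most $3r$ and operator norm at most $\|N\|_\op^2$.
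Since $P-P_0$ has rank $r$, the matrix $H-H_0$ has rank at most $4r$, and its operator norm is at most two.
Finally,
$$
M=2\sum_{j<p}P^{(j)}+(\nu+1-p)P,\qquad M_0=2\sum_{j<q}P_0^{(j)}+(\nu+1-p)P_0,
$$
so (\ref{nest}) gives $\|M-M_0\|_*\lesssim rp$.
It follows that $\|\Delta-\Delta_0\|_*\lesssim r/\varepsilon^2$. Replacing one factor at a time, we obtain $|\Phi-\Phi_0|\lesssim\varepsilon^{-3}r\|N\|_\op^2$.

For the last term in (\ref{diff}), note that $N(I-P)=-(\Theta,0)(I-P)$. The columns of $N(I-P)\bar K=N\bar K-NH$ therefore lie in the range of $\Theta$. Projecting onto this range gives
$$
|\langle N(I-P)\bar K,Y\Delta\rangle|\le\big(\|N\bar K\|+\sqrt r\|N\|_\op\big)\sqrt r\,\|Y\Delta\|_\op.
$$
We now take expectations, using $E\|N\|_\op^2\lesssim p$ and (\ref{Rbar}). Since $K_0$ is a function of the Gram--Schmidt frame of $D_0$, (\ref{M0}) applies, and
\begin{equation}\label{step1}
E\|NK\|^2\le V_0+O\big(\varepsilon^{-3}rp+\varepsilon^{-1}(rp\bar R)^{1/2}\big),\qquad
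V_0=E\big[\tr(K_0^\top M_0K_0)+r\|\bar K_0\|^2\big].
\end{equation}
By Lemma \ref{lem:V}, $rp/V\lesssim\sqrt{r/p}=\varepsilon^4$. It is therefore enough to show that $\bar R\lesssim V$ and $V_0\le(1+o(1))V$.
For the latter we use the minimizing property of $K_0$: for every $K_1=K(\Gamma_1)$,
\begin{equation}\label{compet}
\tr(K_0^\top M_0K_0)\le\tr(K_1^\top M_0K_1)+\varepsilon p\|K_1-\bar K_0\|^2.
\end{equation}
From here on no padding is used, and $J$ has $\nu_0$ rows.

\medskip
{\it Step 2: Case I}.\ \
Here $V\asymp p^2$. Let $A=M_0+rI$ and take $\Gamma_1=A_{22}^{-1}A_{21}$.
Since $A$ is bounded by a constant multiple of $p(P_0+bI)$, both $\|K_1\|_\op$ and $\|\bar K_0\|_\op$ are $O(1+p\|A_{22}^{-1}\|_\op)$.
This is $O(1)$ with high probability by Lemma \ref{lem:V}, and it is always $O(p)$.
Hence $E\|K_1\|^2+E\|\bar K_0\|^2\lesssim p$.
Also $\|D_0\bar K_0\|=\|D_0H_0\|\le\|D_0\|$, so (\ref{Rbar}) gives $\bar R\lesssim p^2$.
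By (\ref{compet}), $V_0\le E\,s(A)+O(\varepsilon p^2+rp)=(1+o(1))V$.

\medskip
{\it Step 3: Case II}.\ \
The nonzero eigenvalues of $M_0$ are now of order $p$, and their harmonic mean $\mu_0$ satisfies $\mu_0\sim\mu$.
Since $b=r/\mu$, the matrix $\bar K_0$ attains $s(\mu P_0+rI)$. By (\ref{jensen}) and $\bar w\sim\mu+r$,
\begin{equation}\label{target}
E\big[\mu\|H_0\|^2+r\|\bar K_0\|^2\big]=E\,s(\mu P_0+rI)\le(1+o(1))V.
\end{equation}
As $E\|D_0\bar K_0\|^2=\nu_0E\|H_0\|^2$, this and (\ref{Rbar}) give $\bar R\lesssim V$.

Let $\eta=\varepsilon^{1/3}$ and $C_0=P_{0,22}$, and define
$$
\Xi=\mu_0M_0^+-P_0,\qquad K_1=\bar K_0+J(C_0+\eta I)^{-1}J^\top\Xi H_0,\qquad
F=P_0-P_0J(C_0+\eta I)^{-1}J^\top P_0.
$$
Then $\|\Xi\|_\op\lesssim1$, $\tr\Xi=0$ and $0\preceq F\preceq P_0$.
The penalty in (\ref{compet}) is $O(\varepsilon\eta^{-2}p\|H_0\|^2)=o(p)\|H_0\|^2$. Moreover,
\begin{equation}\label{PK1}
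P_0K_1=\mu_0M_0^+H_0-F\Xi H_0.
\end{equation}
Given $P_0$, the matrices $F$ and $H_0$ are fixed, and $M_0$ is uniformly rotated within the range of $P_0$. The first term of (\ref{PK1}) therefore satisfies
\begin{equation}\label{first}
E\big[\|M_0^{1/2}\mu_0M_0^+H_0\|^2\mid P_0\big]=\mu_0\|H_0\|^2.
\end{equation}
For orthonormal vectors $v,v'$ in the range of $P_0$, we have $E[(v^\top\Xi v')^2\mid P_0]\le\|\Xi\|_\op^2/(q-1)$ and $E[(v^\top\Xi v)^2\mid P_0]=2\|\Xi\|^2/\{q(q+2)\}$. Expanding in the singular vectors of $F$ and $H_0$, we obtain
\begin{equation}\label{second}
E\big[\|M_0^{1/2}F\Xi H_0\|^2\mid P_0\big]\lesssim(\tr F)\|H_0\|^2.
\end{equation}

To bound $\tr F$, let $\zeta=\eta^{1/3}$ and $m'=\lfloor m-\zeta p\rfloor$.
By the Gaussian representation in the proof of Lemma \ref{lem:V} and the singular value bound, the leading $m'\times m'$ block of $C_0$ has smallest eigenvalue $\gtrsim\zeta^2$ with high probability.
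By interlacing, $C_0$ then has $m'$ eigenvalues $\gtrsim\zeta^2$, so that
$$
\tr F=q-\tr\{C_0(C_0+\eta I)^{-1}\}\le q-m'+O(p\eta/\zeta^2)=o(p).
$$
The complementary event is negligible, since $(\tr F)\|H_0\|^2\le np$.

Combining (\ref{compet}) with (\ref{PK1})--(\ref{second}) and the triangle inequality in $L^2$ gives
$$
E\tr(K_0^\top M_0K_0)\le(1+o(1))\mu E\|H_0\|^2+o(1).
$$
By (\ref{target}), $V_0\le(1+o(1))V$. None of the error terms depends on $(\Theta,\Sigma)\in\Omega_r$, and the theorem is proved.
\hfill$\Box$

\begin{thebibliography}{99}
\bibitem{An} Anderson, T.W. (1951). Estimating linear restrictions on regression coefficients for multivariate normal distributions. {\it Ann. Math. Statist.}, {\bf 22}, 327--351.
\bibitem{CW} Ch\'etelat, D. and Wells, M.T. (2012). Improved multivariate normal mean estimation with unknown covariance when $p$ is greater than $n$. {\it Ann. Statist.}, {\bf 40}, 3137--3160.
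\bibitem{DS} Davidson, K.R. and Szarek, S.J. (2001). Local operator theory, random matrices and Banach spaces. In {\it Handbook of the Geometry of Banach Spaces}, Vol. I, 317--366. North-Holland.
\bibitem{Da} Day, M.M. (1961). Fixed-point theorems for compact convex sets. {\it Illinois J. Math.}, {\bf 5}, 585--590.
\bibitem{DG} Donoho, D. and Gavish, M. (2014). Minimax risk of matrix denoising by singular value thresholding. {\it Ann. Statist.}, {\bf 42}, 2413--2440.
\bibitem{Ea} Eaton, M.L. (1989). {\it Group Invariance Applications in Statistics}. Institute of Mathematical Statistics.
\bibitem{EM} Efron, B. and Morris, C. (1972). Empirical Bayes on vector observations: An extension of Stein's method. {\it Biometrika}, {\bf 59}, 335--347.
\bibitem{GD} Gavish, M. and Donoho, D.L. (2017). Optimal shrinkage of singular values. {\it IEEE Trans. Inform. Theory}, {\bf 63}, 2137--2152.
\bibitem{GLR} Gavish, M., Leeb, W. and Romanov, E. (2022). Matrix denoising with partial noise statistics: Optimal singular value shrinkage of spiked F-matrices. arXiv:2211.00986.
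\bibitem{Gi} Giraud, C. (2011). Low rank multivariate regression. {\it Electron. J. Stat.}, {\bf 5}, 775--799.
\bibitem{JS} James, W. and Stein, C. (1961). Estimation with quadratic loss. {\it Proc. Fourth Berkeley Symp. Math. Statist. Probab.}, {\bf 1}, 361--379.
\bibitem{Ki} Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. {\it Ann. Math. Statist.}, {\bf 28}, 573--601.
\bibitem{LM} Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. {\it Ann. Statist.}, {\bf 28}, 1302--1338.
\bibitem{MS} Maruyama, Y. and Strawderman, W.E. (2005). A new class of generalized Bayes minimax ridge regression estimators. {\it Ann. Statist.}, {\bf 33}, 1753--1770.
\bibitem{Sc} Schott, J.R. (1984). Optimal bounds for the distributions of some test criteria for tests of dimensionality. {\it Biometrika}, {\bf 71}, 561--567.
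\bibitem{SB} Silverstein, J.W. and Bai, Z.D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. {\it J. Multivariate Anal.}, {\bf 54}, 175--192.
\bibitem{St} Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. {\it Ann. Statist.}, {\bf 9}, 1135--1151.
\bibitem{TK} Tsukuma, H. and Kubokawa, T. (2015). A unified approach to estimating a normal mean matrix in high and low dimensions. {\it J. Multivariate Anal.}, {\bf 139}, 312--328.
\bibitem{YK1} Yuasa, R. and Kubokawa, T. (2020). Ridge-type linear shrinkage estimation of the mean matrix of a high-dimensional normal distribution. {\it J. Multivariate Anal.}, {\bf 178}, 104608.
\bibitem{YK2} Yuasa, R. and Kubokawa, T. (2021). Generalized Bayes estimators with closed forms for the normal mean and covariance matrices. arXiv:2108.06041.
\end{thebibliography}

\end{document}
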